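# On a Lower Semicontinuous Mapping with Compact Convex Values and No Fixed Point, and Related Quasivariational Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct, in ZFC, a compact convex subset of a Hausdorff locally convex space and a lower semicontinuous mapping of this set into itself which has nonempty compact convex values and no fixed point. Thus the Kakutani–Fan–Glicksberg theorem has no lower semicontinuous counterpart, and metrizability cannot be removed from Wu's fixed point theorem. The set is first countable and has weight $\mathfrak c=2^{\aleph_0}$. Under Martin's axiom, there is no first countable example of smaller weight. We also consider systems of quasivariational inclusions of type I with lower semicontinuous constraints having closed convex values and a closed feasible set. Under continuity, closedness and quasiconvexity assumptions on the utility mappings, they are solvable on metrizable compact convex sets, but not on all compact convex sets.

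*2020 Mathematics Subject Classification:* 47H10, 54C60, 49J53, 03E50.

*Keywords:* Lower semicontinuous multivalued mappings, fixed points, maximal elements, systems of quasivariational inclusions, Corson compact sets, Martin's axiom.

## 1. Introduction

Let $D$ and $K$ be nonempty compact convex subsets of Hausdorff locally convex spaces $X$ and $Z$. Let $C_i$ be a closed convex cone in a Hausdorff locally convex space $Y_i$, $i=1,2$. Suppose that we are given constraint mappings and utility mappings

$$S:D\times K\to 2^D,\qquad T:D\times K\to 2^K,$$
$$F_1:K\times D\times D\to 2^{Y_1},\qquad F_2:D\times K\times K\to 2^{Y_2}.$$

The *feasible set* is

$$E=\{(x,y)\in D\times K\mid x\in S(x,y),\ y\in T(x,y)\}.$$

For $(\bar x,\bar y)\in E$ one considers the upper and lower inclusions

$$F_1(\bar y,\bar x,x)\subset F_1(\bar y,\bar x,\bar x)+C_1\quad\text{for all }x\in S(\bar x,\bar y),\tag{U1}$$
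$$F_1(\bar y,\bar x,\bar x)\subset F_1(\bar y,\bar x,x)-C_1\quad\text{for all }x\in S(\bar x,\bar y),\tag{L1}$$
$$F_2(\bar x,\bar y,y)\subset F_2(\bar x,\bar y,\bar y)+C_2\quad\text{for all }y\in T(\bar x,\bar y),\tag{U2}$$
$$F_2(\bar x,\bar y,\bar y)\subset F_2(\bar x,\bar y,y)-C_2\quad\text{for all }y\in T(\bar x,\bar y).\tag{L2}$$

They give the four systems of quasivariational inclusion problems of type I studied by Lin and Tan [1].

**System (A).** Find a point of $E$ satisfying (U1) and (U2).

**System (B).** Find a point of $E$ satisfying (U1) and (L2).

**System (C).** Find a point of $E$ satisfying (L1) and (U2).

**System (D).** Find a point of $E$ satisfying (L1) and (L2).

In [1] these systems are treated in arbitrary locally convex spaces, with $S$ and $T$ both upper and lower semicontinuous. The proofs use two principles. One is the Kakutani–Fan–Glicksberg theorem for upper semicontinuous mappings, in the form of Himmelberg [2]. The other is the maximal element theorem of Yannelis and Prabhakar [3] for mappings with open lower sections, a condition much stronger than lower semicontinuity.

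For scalar problems, upper semicontinuity of the constraints can often be replaced by closedness of the feasible set. See Cubiotti [4] and Castellani, Giuli and Pappalardo [5] in finite dimensions, and Castellani and Giuli [6] in separable Banach spaces. Whether this can be done in the spaces of [1] depends on the following question.

**(LFP), Lower fixed point problem.** Let $G:D\to2^D$ be lower semicontinuous with nonempty closed convex values. Must there be $\bar x\in D$ with $\bar x\in G(\bar x)$?

For metrizable $D$ the answer is affirmative. This is contained in a theorem of Wu [7], which rests on Michael's selection theory [8]. For a nonmetrizable range, continuous selections need not exist. Selection theorems under additional hypotheses were given by Corson and Lindenstrauss [9] and Saveliev [10]. The absence of selections does not decide (LFP), since upper semicontinuous mappings have fixed points without having continuous selections. Moreover, $G$ always has approximate fixed points (see Park [11]). To our knowledge, (LFP) has not been answered in general.

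We show that the answer is negative. Our results are the following.

- There is a first countable compact convex set of weight $\mathfrak c$ for which (LFP) has a negative answer (Theorem 3.4). No additional axiom is used. The answer is then also negative for the cube $[0,1]^{\mathfrak c}$ and for a space of mixed strategies. Open lower sections cannot be weakened to lower semicontinuity in the theorem of [3], even for compact values (Corollaries 3.5 and 3.6).
- Under Martin's axiom, the answer is affirmative for first countable sets of weight less than $\mathfrak c$ (Theorem 3.8). For first countable sets of weight at most $\aleph_1$, the problem is therefore independent of ZFC.
- Suppose that $S,T$ are lower semicontinuous with nonempty closed convex values, $E$ is closed, and $F_1,F_2$ are admissible in the sense of Definition 2.3. Then Systems (A)–(D) are solvable whenever (LFP) has an affirmative answer on $D\times K$ (Theorem 3.10). In general they need not be solvable, even with linear scalar utilities and a unique feasible point (Theorem 3.11).

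The idea of the example is to give each point $x$ a coordinate of its own, equal to $0$ at $x$ and to $1$ on $G(x)$. The difficulty is that lower semicontinuity, convexity and compactness create new points, which need coordinates in turn. To close this process, each point carries a probability measure on the set itself, and it may use only the coordinates that belong to atoms of this measure. Two known ideas lie behind this: the Alexandroff duplicate of a compact space (see [12]), and the spaces of Mertens and Zamir [13], whose points carry measures on the same space.

## 2. Preliminaries and Definitions

All vector spaces are real. The weight of a topological space is the least cardinality of a base. We regard $\mathfrak c$ as an initial ordinal and recall that its cofinality is uncountable.

For a compact Hausdorff space $\Omega$, we write $P(\Omega)$ for the compact convex set of Radon probability measures with the weak* topology. If $A\subset\Omega$ is closed, then $\mu\mapsto\mu(A)$ is affine and upper semicontinuous. An *atom* of $\mu$ is a point of positive mass. A probability measure has at most countably many atoms.

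**Definition 2.1.**

(i) *A multivalued mapping $G$ between topological spaces is lower semicontinuous (l.s.c.) if $\{x\mid G(x)\cap O\neq\emptyset\}$ is open for every open set $O$.*

(ii) *A nonempty compact convex set $D$ has the lower fixed point property if every l.s.c. mapping $G:D\to2^D$ with nonempty closed convex values has a fixed point.*

For mappings with nonempty compact values, (i) is equivalent to lower continuity in the sense of [1]. The next notions are also those of [1].

**Definition 2.2.** *Let $F$ be a mapping from a convex set to the nonempty subsets of $Y$, and let $C\subset Y$ be a closed convex cone.*

(i) *$F$ is upper (respectively, lower) $C$-continuous if, for every point $u_0$ and every neighborhood $V$ of $0$ in $Y$, all $u$ near $u_0$ satisfy*
$$F(u)\subset F(u_0)+V+C\qquad(\text{respectively, } F(u_0)\subset F(u)+V-C).$$

(ii) *$F$ is upper (respectively, lower) $C$-quasiconvex if, whenever $u$ lies on a segment $[u_1,u_2]$, there is $j\in\{1,2\}$ with*
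$$F(u_j)\subset F(u)+C\qquad(\text{respectively, } F(u)\subset F(u_j)-C).$$

**Definition 2.3.** *Let $F_i$ have nonempty values.*

(i) *$F_i$ is admissible for the upper inclusion if it is upper $C_i$-continuous, lower $(-C_i)$-continuous and upper $C_i$-quasiconvex in its last variable, and all sets $F_i(\cdot)+C_i$ are closed.*

(ii) *$F_i$ is admissible for the lower inclusion if it is upper $(-C_i)$-continuous, lower $C_i$-continuous and lower $C_i$-quasiconvex in its last variable, and all sets $F_i(\cdot)-C_i$ are closed.*

These are the hypotheses of [1, Theorems 3.6–3.9], except that we require closedness of $F_i(\cdot)\pm C_i$ in place of closedness of $F_i(\cdot)$. This requirement is automatic for compact values.

We need some standard properties of l.s.c. mappings (compare [8]).

**Proposition 2.4.** *Let $G$ be an l.s.c. mapping from a topological space into a compact convex set.*

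1) *The mapping $x\mapsto\overline{\mathrm{co}}\,G(x)$ is l.s.c.*

2) *If $N$ has an open graph, then $x\mapsto G(x)\cap N(x)$ is l.s.c. In particular, the set where it is nonempty is open.*

3) *Let $A$ be closed, and let $H$ be l.s.c. on $A$ with $H(x)\subset G(x)$. Then the mapping equal to $H$ on $A$ and to $G$ off $A$ is l.s.c.*

*Proof.* 1) An open set which meets $\overline{\mathrm{co}}\,G(x)$ contains a finite convex combination of points of $G(x)$. It also contains the same combination of all sufficiently close points. Apply lower semicontinuity to each of the finitely many points.

2) Let $y\in G(x)\cap N(x)\cap O$ with $O$ open. Choose open sets $U\ni x$ and $O'\ni y$ such that $O'\subset O$ and $U\times O'$ lies in the graph of $N$. Then use the fact that $G(x')$ meets $O'$ for $x'$ near $x$.

3) The new mapping meets an open set $O$ exactly on $\{x\mid G(x)\cap O\ne\emptyset\}$ with the closed set $\{x\in A\mid H(x)\cap O=\emptyset\}$ removed. ∎

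The following two results are not used in the construction of the example.

**Theorem 2.5.** [7] *Every nonempty metrizable compact convex subset of a Hausdorff locally convex space has the lower fixed point property.*

**Theorem 2.6.** [14, Chapters II and VIII] *Under Martin's axiom, fewer than $\mathfrak c$ dense open subsets of a nonempty separable compact Hausdorff space have a common point. If ZFC is consistent, then so is ZFC together with Martin's axiom and $\mathfrak c>\aleph_1$.*

## 3. Main Results

We begin by constructing the compact convex set.

*Coordinates.* The ordinals $\lambda<\mathfrak c$ are called *letters*. The set $I$ of *words* is generated by two rules: every letter is a word, and if $i_1,\dots,i_k$ are words with $k\ge1$, then the formal expression $\langle i_1,\dots,i_k\rangle$ is a new word. Each word contains at least one letter and only finitely many. We have $|I|=\mathfrak c$. For a set $\Lambda$ of letters, let $I(\Lambda)$ be the set of words all of whose letters lie in $\Lambda$. It is countable if $\Lambda$ is countable.

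Put $Q=[0,1]^I\subset\mathbb R^I$, with the product topology. For $x\in Q$, let $\Lambda_0(x)$ be the set of letters occurring in some word $i$ with $x_i>0$. Put

$$\Sigma=\{x\in Q\mid\Lambda_0(x)\text{ is countable}\}.$$

This is the set of points with countably many nonzero coordinates, so $|\Sigma|=\mathfrak c$. We fix an injection $\gamma:\Sigma\to\mathfrak c$ such that

$$\gamma(x)>\lambda\quad\text{for all }\lambda\in\Lambda_0(x).\tag{1}$$

It is defined by recursion along an enumeration of $\Sigma$ of length $\mathfrak c$. At each step there are $\mathfrak c$ letters above the countable set $\Lambda_0(x)$, and fewer than $\mathfrak c$ have been used. By (1),

$$x_{\gamma(x)}=0\quad\text{for all }x\in\Sigma.\tag{2}$$

*Measures.* Let $Q_0$ be the set of all $y\in Q$ for which there is $\mu\in P(Q)$ with

$$y_{\langle i_1,\dots,i_k\rangle}=\int_Q x_{i_1}\cdots x_{i_k}\,d\mu(x)\quad\text{for all }k\ge1,\ i_1,\dots,i_k\in I.\tag{3}$$

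By the Stone–Weierstrass theorem, $\mu$ is unique. We denote it by $\mu_y$. A point of $Q_0$ is obtained by choosing the measure and the letter coordinates freely. This gives a continuous affine bijection of the compact set $P(Q)\times[0,1]^{\mathfrak c}$ onto $Q_0$. Hence $Q_0$ is compact and convex, and $y\mapsto\mu_y$ is continuous and affine.

For $y\in Q$, define points $by$ and $y^*$ of $Q$ by

$$(by)_i=y_{\langle i\rangle},\qquad y^*=\sum_{n=0}^\infty2^{-n-1}b^ny .$$

If $y\in Q_0$, then $by$ is the barycenter of $\mu_y$.

For a letter $\lambda$, let $\pi_\lambda:Q\to Q$ keep the coordinates all of whose letters are smaller than $\lambda$, and replace the other coordinates by $0$. Then $\pi_\lambda$ commutes with $b$, so $\pi_\lambda(y^*)=(\pi_\lambda y)^*$. It follows directly from (3) that

$$y\in Q_0\ \Longrightarrow\ \pi_\lambda y\in Q_0\ \text{ and }\ \mu_{\pi_\lambda y}=\mu_y\circ\pi_\lambda^{-1}.\tag{4}$$

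*Neighborhoods.* For $x\in\Sigma$, put

$$\Lambda(x)=\Lambda_0(x)\cup\{\gamma(w)\mid w\in\Sigma\text{ is an atom of }\mu_{\pi_\lambda x^*}\text{ for some }\lambda\text{ with }\pi_\lambda x^*\in Q_0\}.\tag{5}$$

This set is countable. Indeed, $\Lambda_0(x^*)\subset\Lambda_0(x)$, and a countable set of ordinals has only countably many initial segments. So there are only countably many different points $\pi_\lambda x^*$, and each contributes countably many atoms. The set $\Lambda(x)$ is also nonempty: this is clear for $x\ne0$, and $\gamma(0)\in\Lambda(0)$ because $\mu_0=\delta_0$.

Enumerate $I(\Lambda(x))$ as $i_1,i_2,\dots$, and define

$$V_n(x)=\{z\in Q\mid |z_{i_j}-x_{i_j}|<1/n\text{ for }j\le n\},\qquad n\geq 1.$$

These are open neighborhoods of $x$. Their closures decrease to

$$V(x)=\{z\in Q\mid z_i=x_i\text{ for all }i\in I(\Lambda(x))\}.$$

*The set $\Delta$.* Let $\Delta_0$ consist of all $y\in Q_0$ such that $y_\lambda=0$ for every letter $\lambda\notin\gamma(\Sigma)$ and

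$$y_{\gamma(w)}\le n\,\mu_y(\{w\})+2\,\mu_y\big(\overline{V_n(w)}\big)\quad\text{for all }w\in\Sigma,\ n\ge1.\tag{6}$$

Finally, put

$$\Delta_{m+1}=\{y\in\Delta_0\mid\mu_y(\Delta_m)=1\},\qquad\Delta=\bigcap_{m\ge0}\Delta_m .$$

**Proposition 3.1.** *The set $\Delta$ is compact and convex, contains $0$, and satisfies*

$$\Delta=\{y\in\Delta_0\mid\mu_y(\Delta)=1\}.\tag{7}$$

*If $z\in\Delta$, then $z^*\in\Delta$. Moreover, every $\lambda\in\Lambda_0(z)$ has the form $\gamma(w)$, where $w\in\Sigma$ and*

$$\mu_{z^*}(V(w)\cap\Delta)>0.\tag{8}$$

*Proof.* The right side of (6) is an affine upper semicontinuous function of $y\in Q_0$. So $\Delta_0$ is closed and convex, and it contains $0$. By induction, the sets $\Delta_m$ are closed, convex and decreasing. They contain $0$ because $\mu_0=\delta_0$. Countable additivity gives (7).

Let $z\in\Delta$. Then $bz$ is the barycenter of a measure concentrated on the compact convex set $\Delta$, so $bz\in\Delta$. It follows that all $b^nz$, and hence $z^*$, belong to $\Delta$.

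Let $\lambda$ occur in a word $i$ with $z_i>0$. If $i=\langle i_1,\dots,i_k\rangle$, choose $j$ such that $\lambda$ occurs in $i_j$. By (3),

$$0<z_i\le\int x_{i_j}\,d\mu_z(x)=(bz)_{i_j}.$$

Induction on the length of the word gives $(b^nz)_\lambda>0$ for some $n\ge0$. Thus $z^*_\lambda>0$. Since $z^*\in\Delta_0$, we have $\lambda=\gamma(w)$ for some $w\in\Sigma$.

Suppose that $\mu_{z^*}(V(w))=0$. Then $\mu_{z^*}(\{w\})=0$, since $w\in V(w)$, and $\mu_{z^*}(\overline{V_n(w)})\to0$. By (6), $z^*_\lambda=0$, a contradiction. As $\mu_{z^*}(\Delta)=1$, we obtain (8). ∎

The next proposition is the main step. It says that the countably many coordinates chosen in (5) determine all the others.

**Proposition 3.2.** *For every $x\in\Sigma$ we have $V(x)\cap\Delta\subset\{x\}$.*

*Proof.* Call a letter $\kappa$ *exceptional* if there are $x\in\Sigma$ and $z\in V(x)\cap\Delta$ with $\kappa\in\Lambda_0(z)\setminus\Lambda(x)$. It suffices to show that there are no exceptional letters. For then any $z\in V(x)\cap\Delta$ agrees with $x$ on $I(\Lambda(x))$, and both points vanish outside $I(\Lambda(x))$.

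Suppose that there is an exceptional letter, and let $\kappa$ be the least one. We first show that

$$\pi_\kappa u=\pi_\kappa v\quad\text{for all }v\in\Sigma,\ u\in V(v)\cap\Delta.\tag{9}$$

Let $i$ be a word all of whose letters are smaller than $\kappa$. If $i\in I(\Lambda(v))$, then $u_i=v_i$ by the definition of $V(v)$. Otherwise $i$ contains a letter $\lambda<\kappa$ outside $\Lambda(v)$. Then $v_i=0$. Since $\lambda$ is not exceptional, $\lambda\notin\Lambda_0(u)$, and so $u_i=0$. This proves (9).

Now take $x\in\Sigma$ and $z\in V(x)\cap\Delta$ with $\kappa\in\Lambda_0(z)\setminus\Lambda(x)$. By Proposition 3.1, $\kappa=\gamma(w)$ for some $w$ satisfying (8). By (1), $\pi_\kappa w=w$. Hence (9), applied with $v=w$, shows that $\pi_\kappa$ maps all of $V(w)\cap\Delta$ to $w$. By (4) and (8), $w$ is an atom of $\mu_{\pi_\kappa z^*}$.

Applying (9) with $v=x$, we get $\pi_\kappa z=\pi_\kappa x$. Therefore $\pi_\kappa x^*=\pi_\kappa z^*\in Q_0$, and $w$ is an atom of $\mu_{\pi_\kappa x^*}$. Definition (5) now gives $\kappa=\gamma(w)\in\Lambda(x)$, a contradiction. ∎

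**Corollary 3.3.** *The set $\Delta$ is contained in $\Sigma$ and is first countable.*

*Proof.* Let $z\in\Delta$. By Propositions 3.1 and 3.2, every letter in $\Lambda_0(z)$ has the form $\gamma(w)$, where $w$ is an atom of $\mu_{z^*}$. Hence $\Lambda_0(z)$ is countable, that is, $z\in\Sigma$.

The compact sets $\overline{V_n(z)}\cap\Delta$ are therefore defined, and they decrease to $\{z\}$ by Proposition 3.2. So they form a neighborhood base at $z$ in $\Delta$. ∎

In particular, $\Delta$ is a Corson compact set. Each separable subset of $\Delta$ involves only countably many coordinates, and so has metrizable closure.

**Theorem 3.4.** *The set $\Delta\subset\mathbb R^I$ is a nonempty, first countable, compact convex set of weight $\mathfrak c$. There is an l.s.c. mapping $G:\Delta\to2^\Delta$ with nonempty compact convex values such that*

$$x_{\gamma(x)}=0\quad\text{and}\quad y_{\gamma(x)}=1\qquad\text{for all }x\in\Delta,\ y\in G(x).\tag{10}$$

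*In particular, $G$ has no fixed point.*

*Proof.* By Corollary 3.3, $\gamma(a)$ and $V_n(a)$ are defined for all $a\in\Delta$. For $x\in\Delta$, let $\mathcal M(x)$ be the set of finitely supported probability measures $\mu$ on $\Delta$ such that

$$\mu(\{x\})>\tfrac12,\qquad\text{and}\qquad x\in V_n(a)\ \text{ whenever }\ 0<\mu(\{a\})<\tfrac1n.\tag{11}$$

This set contains $\delta_x$. For $\mu\in\mathcal M(x)$, let $y(\mu)$ be the point of $Q_0$ with measure $\mu$ and with letter coordinates

$$y(\mu)_\lambda=\begin{cases}1&\text{if }\lambda=\gamma(a)\text{ for an atom }a\text{ of }\mu,\\0&\text{otherwise.}\end{cases}$$

We verify (6) for $y(\mu)$. If $w$ is not an atom of $\mu$, the left side is $0$, since $\gamma$ is injective. If $w$ is an atom, then by (11) either $n\mu(\{w\})\ge1$, or $x\in V_n(w)$ and hence $2\mu(V_n(w))>1$. Thus $y(\mu)\in\Delta_0$, and (7) gives $y(\mu)\in\Delta$. Define

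$$G_0(x)=\{y(\mu)\mid\mu\in\mathcal M(x)\},\qquad G(x)=\overline{\mathrm{co}}\,G_0(x).$$

The sets $G(x)$ are nonempty compact convex subsets of $\Delta$. Since $x$ is an atom of each $\mu\in\mathcal M(x)$, the coordinate $\gamma(x)$ equals $1$ on $G_0(x)$, and hence on $G(x)$. Together with (2), this proves (10).

By Proposition 2.4, lower semicontinuity of $G$ will follow from that of $G_0$. Fix $x\in\Delta$ and $\mu\in\mathcal M(x)$, and choose $t$ with $\frac12<t<\mu(\{x\})$. For $x'\in\Delta$, put

$$\mu^{x'}=\mu+t(\delta_{x'}-\delta_x).$$

This is a probability measure whose atoms are $x'$ and the atoms of $\mu$. There is $\varepsilon>0$, independent of $x'$, such that $\mu^{x'}(\{a\})\ge\varepsilon$ for every atom $a$ of $\mu$. Let $U$ be the intersection of $\Delta$ with all the sets $V_n(a)$ for which

$$a\text{ is an atom of }\mu,\qquad n<1/\varepsilon,\qquad x\in V_n(a).$$

There are finitely many such sets, so $U$ is a neighborhood of $x$ in $\Delta$.

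We claim that $\mu^{x'}\in\mathcal M(x')$ for $x'\in U$. First, $\mu^{x'}(\{x'\})\ge t>\frac12$. Next, suppose that $0<\mu^{x'}(\{a\})<1/n$. If $a=x'$, then $x'\in V_n(a)$ trivially. Otherwise $a$ is an atom of $\mu$, and $n<1/\varepsilon$. Moreover $x\in V_n(a)$, either because $a=x$, or by (11), since $\mu(\{a\})=\mu^{x'}(\{a\})$ when $a\notin\{x,x'\}$. Hence $x'\in U\subset V_n(a)$, and the claim is proved.

It remains to see that

$$y(\mu^{x'})\to y(\mu)\quad\text{as }x'\to x.$$

The coordinates given by (3) converge, because $\mu^{x'}\to\mu$. At a fixed letter $\lambda$, the two points can differ only if $x'\ne x$ and $\gamma(x')=\lambda$. By injectivity of $\gamma$, there is at most one such $x'$, and some neighborhood of $x$ excludes it. So all coordinates converge, and $G_0$ is l.s.c.

Finally, the weight of $\Delta$ is at most $|I|=\mathfrak c$. The convex set $\Delta$ has more than one point by (10), so it has at least $\mathfrak c$ points. For $x\in\Delta$, the open set $\{y\mid y_{\gamma(x)}>0\}$ contains $y(\delta_x)$ and no $y(\delta_{x'})$ with $x'\ne x$. Thus $\Delta$ has a discrete subspace of cardinality $\mathfrak c$, and its weight equals $\mathfrak c$. ∎

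**Corollary 3.5.**

1) *If $|J|\ge\mathfrak c$, the cube $[0,1]^J$ does not have the lower fixed point property. Under the continuum hypothesis, $[0,1]^J$ has this property if and only if $J$ is countable.*

2) *There are a first countable compact Hausdorff space $\Omega$ and an l.s.c. mapping $H:P(\Omega)\to2^\Omega$ with nonempty closed values such that $\mu(H(\mu))<1$ for every $\mu$. In particular, $P(\Omega)$ does not have the lower fixed point property.*

*Proof.* 1) Regard $\Delta$ as a closed convex subset of $[0,1]^J$, and extend $G$ by setting $G(x)=\Delta$ for $x\notin\Delta$. The extension is l.s.c. by Proposition 2.4, and it has no fixed point. For countable $J$, apply Theorem 2.5.

2) Take $\Omega=\Delta$ and $H(\mu)=G(r(\mu))$, where $r(\mu)$ is the barycenter of $\mu$. Since $r$ is continuous, $H$ is l.s.c. If $\mu(H(\mu))=1$, then $r(\mu)$ belongs to the compact convex set $G(r(\mu))$, which is impossible. Hence the l.s.c. mapping $\mu\mapsto\overline{\mathrm{co}}\{\delta_y\mid y\in H(\mu)\}$ has no fixed point. ∎

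The cube $[0,1]^{\mathfrak c}$ is separable [12]. So neither separability nor first countability can replace metrizability in Theorem 2.5.

The theorem of Yannelis and Prabhakar used in [1] concerns a mapping $N:D\to2^D$ with convex values and open lower sections $N^{-1}(y)$. It states that if $x\notin N(x)$ for all $x$, then $N$ has an empty value. For metrizable $D$ and closed values, Theorem 2.5 allows lower semicontinuity in place of open lower sections. Theorem 3.4 immediately gives the following.

**Corollary 3.6.** *On general compact convex subsets of Hausdorff locally convex spaces, the theorem of Yannelis and Prabhakar becomes false if open lower sections are replaced by lower semicontinuity, even for mappings with compact values.*

We next examine whether a smaller example is possible. A *basic neighborhood* is a set $W=\{u\in X\mid|\ell(u)|<\varepsilon\text{ for all }\ell\in\mathcal L\}$, where $\varepsilon>0$ and $\mathcal L\subset X^*$ is finite. We say that $W$ is defined by the functionals in $\mathcal L$. On a compact set, the weak topology coincides with the given one.

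**Proposition 3.7.** *Let $D\subset X$ be nonempty, compact and convex, and let $G:D\to2^D$ be l.s.c. with nonempty closed convex values. For a basic neighborhood $W$, put*

$$A(W)=\{x\in D\mid G(x)\cap(x+W)\neq\emptyset\}.$$

*Then there is a nonempty closed set $L\subset D$ such that $A(W)\cap L$ is open and dense in $L$ for every $W$.*

*Proof.* The sets $A(W)$ are open by Proposition 2.4. Suppose that no such $L$ exists. We choose open sets $O_\alpha\subset D$ and basic neighborhoods $W_\alpha$ by transfinite recursion. As long as $L_\alpha=D\setminus\bigcup_{\beta<\alpha}O_\beta$ is nonempty, we require

$$O_\alpha\cap L_\alpha\neq\emptyset,\qquad O_\alpha\cap L_\alpha\cap A(W_\alpha)=\emptyset.$$

The sets $O_\alpha$ eventually cover $D$. Let $\rho(x)$ be the least $\alpha$ with $x\in O_\alpha$. Then

$$x\notin A(W_{\rho(x)})\quad\text{for all }x\in D.\tag{12}$$

All sets $\{\rho\le\alpha\}$ are open. Hence $\rho$ attains a maximum, denoted by $\rho(B)$, on every nonempty compact set $B\subset D$.

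We construct functionals $\ell_1,\ell_2,\ldots\in X^*$ and continuous maps $s_n$ from $D$ into polytopes contained in $D$. With $q_n=\max_{j\le n}|\ell_j|$, they will have the following properties.

(a) The set $H_n(x)=\{y\in G(x)\mid q_n(y-s_n(x))<2^{-n}\}$ is nonempty for every $x$.

(b) $q_n(s_{n+1}(x)-s_n(x))<2^{1-n}$ for every $x$.

(c) If $\ell_j(x)=\ell_j(x')$ for all $j$, then $s_n(x)=s_n(x')$ for all $n$.

(d) If $B=\{x\in D\mid a_j\le\ell_j(x)\le b_j,\ j\le n\}$ is nonempty and the $a_j,b_j$ are rational, then $W_{\rho(B)}$ is defined by members of the sequence $(\ell_j)$.

Put $H_0=G$, and suppose that $H_n$ and $\ell_1,\dots,\ell_{n+1}$ are given. The mapping $H_n$ is l.s.c. with nonempty convex values. For $d\in D$, consider the set of those $x$ for which some $y\in H_n(x)$ satisfies $q_{n+1}(y-d)<2^{-n-1}$. These sets form an open cover of $D$. Take a finite subordinate partition of unity $(\theta_k)$, with corresponding points $d_k$, and put $s_{n+1}=\sum_k\theta_kd_k$. By convexity, for each $x$ some $y\in H_n(x)$ satisfies $q_{n+1}(y-s_{n+1}(x))<2^{-n-1}$. This is the usual step of Michael's construction [8], and it gives (a) and (b).

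By the Stone–Weierstrass theorem, each continuous real function on $D$ depends on only countably many functionals. So (c) and (d) at stage $n$ only require that certain countably many functionals appear in the sequence. We place them at the later positions $2^n(2k+1)$, $k\ge0$, and put $\ell_j=0$ for odd $j$. This completes the construction.

By (b), for each $j$ the functions $\ell_j\circ s_n$ converge uniformly to a continuous function $\sigma_j$. By Brouwer's theorem, $s_n$ has a fixed point $x_n$. Let $\bar x$ be a cluster point of $(x_n)$. Since $\ell_j(x_n)-\sigma_j(x_n)\to0$, we have $\ell_j(\bar x)=\sigma_j(\bar x)$ for all $j$. Put

$$R=\{x\in D\mid\ell_j(x)=\ell_j(\bar x)\text{ for all }j\}.$$

By (c), $\sigma_j=\ell_j$ on $R$. For $x\in R$ and $y_n\in H_n(x)$, it follows that $\ell_j(y_n)\to\ell_j(x)$ for all $j$. Thus $R\subset A(W)$ for every $W$ defined by members of the sequence $(\ell_j)$.

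Let $\alpha=\rho(R)$. The set $R$ is the intersection of a decreasing sequence of compact sets $B$ as in (d). One of them lies in the open set $\{\rho\le\alpha\}$, and for this set $\rho(B)=\alpha$. By (d), $R\subset A(W_\alpha)$. This contradicts (12) at a point of $R$ where $\rho=\alpha$. ∎

**Theorem 3.8.** *Assume Martin's axiom. Then every nonempty first countable compact convex set $D\subset X$ of weight less than $\mathfrak c$ has the lower fixed point property.*

*Proof.* Let $G$ and $L$ be as in Proposition 3.7. Fix $x\in L$ and a decreasing neighborhood base $(U_n)$ at $x$ in $D$. Choose basic neighborhoods $W_n$ with $(x+2W_n)\cap D\subset U_n$. By density, there are points

$$x_n\in L\cap(x+W_n),\qquad y_n\in G(x_n)\cap(x_n+W_n).$$

Both sequences converge to $x$. Therefore, for every basic $W$, we have $x_n\in A(W)$ for all large $n$.

Start from one point of $L$, add its sequence $(x_n)$, add the sequences of the new points, and continue in this way. We obtain a countable subset of $L$, whose closure we denote by $L'$. Then $L'$ is compact and separable, and each $A(W)\cap L'$ is open and dense in $L'$.

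The open sets $\{(x,x')\mid\ell(x)\ne\ell(x')\}$, $\ell\in X^*$, cover the complement of the diagonal in $D\times D$. Since the weight is less than $\mathfrak c$, some family $\mathcal L$ of fewer than $\mathfrak c$ functionals already separates the points of $D$. There are fewer than $\mathfrak c$ basic neighborhoods $W$ defined by members of $\mathcal L$ with rational $\varepsilon$. By Theorem 2.6, some $\bar x\in L'$ belongs to $A(W)$ for all of them.

Since $G(\bar x)$ is compact, it contains a point $y$ with $\ell(y)=\ell(\bar x)$ for all $\ell\in\mathcal L$. Thus $y=\bar x$. ∎

**Corollary 3.9.** *Under Martin's axiom, the least weight of a first countable compact convex set without the lower fixed point property is exactly $\mathfrak c$. If ZFC is consistent, the statement "every nonempty first countable compact convex set of weight at most $\aleph_1$ in a Hausdorff locally convex space has the lower fixed point property" is independent of ZFC.*

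*Proof.* The first assertion combines Theorems 3.4 and 3.8. The quoted statement is false under the continuum hypothesis by Theorem 3.4. It is true under Martin's axiom with $\mathfrak c>\aleph_1$ by Theorem 3.8. ∎

We now return to the systems of the introduction. The proof of the next theorem adapts the gluing argument used for scalar problems in [4–6].

**Theorem 3.10.** *Let $D$ and $K$ be nonempty compact convex sets such that $D\times K$ has the lower fixed point property. This is the case, in particular, if $D$ and $K$ are metrizable. Then each of Systems (A)–(D) has a solution under the following conditions:*

1) *$S$ and $T$ are l.s.c. with nonempty closed convex values;*

2) *the feasible set $E$ is closed;*

3) *$F_1$ and $F_2$ are admissible for the inclusions of that system.*

*Proof.* Write $p=(p_1,p_2)=(x,y)$, $S_1=S$, $S_2=T$, and

$$\hat F_1(p,z)=F_1(y,x,z),\qquad\hat F_2(p,z)=F_2(x,y,z).$$

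Let $v$ range over $Y_i$, and let $q$ range over the continuous seminorms of $Y_i$. If the $i$-th inclusion is upper, let $\Phi_i$ be the family of all functions

$$\varphi(p,z)=\mathrm{dist}_q\big(v,\hat F_i(p,z)+C_i\big).$$

If it is lower, let $\Phi_i$ be the family of all functions

$$\varphi(p,z)=-\mathrm{dist}_q\big(v,\hat F_i(p,z)-C_i\big).$$

The two continuity conditions in Definition 2.3, applied with $V=\{q<\varepsilon\}$, show that these functions are continuous. By the closedness condition, the $i$-th inclusion holds at $p$ if and only if

$$\varphi(p,p_i)\le\varphi(p,z)\quad\text{for all }\varphi\in\Phi_i,\ z\in S_i(p).$$

By quasiconvexity, for each $p$ and each $z\in[z_1,z_2]$ there is $j\in\{1,2\}$ such that

$$\varphi(p,z)\le\varphi(p,z_j)\quad\text{for all }\varphi\in\Phi_i.\tag{13}$$

Suppose that the system has no solution. Then for each $p\in E$ there are $i$, $\varphi\in\Phi_i$ and $\varepsilon>0$ such that $\varphi(p,z)<\varphi(p,p_i)-\varepsilon$ for some $z\in S_i(p)$. By lower semicontinuity of $S_i$, the same $i,\varphi,\varepsilon$ work on a closed neighborhood of $p$.

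Since $E$ is compact, we obtain closed sets $E_1,E_2$ covering $E$, finite families $\Phi_i'\subset\Phi_i$, and one number $\varepsilon>0$ with the following property. For $p\in E_i$, the set $S_i(p)$ meets

$$N_i(p)=\{z\mid\varphi(p,z)<\varphi(p,p_i)-\varepsilon\text{ for some }\varphi\in\Phi_i'\}.$$

The mapping $N_i$ has an open graph, and its values are convex by (13). Since $\Phi_i'$ is finite, $p_i\notin\overline{N_i(p)}$. Define

$$M_i(p)=\begin{cases}\overline{S_i(p)\cap N_i(p)}&\text{if }p\in E_i,\\S_i(p)&\text{if }p\notin E_i.\end{cases}$$

By Proposition 2.4, each $M_i$ is l.s.c. with nonempty closed convex values. So is $M_1\times M_2$, which therefore has a fixed point $p$. As $M_i\subset S_i$, we have $p\in E$. Hence $p\in E_i$ for some $i$, and then $p_i\in\overline{N_i(p)}$, a contradiction. ∎

The hypothesis on $D\times K$ cannot be omitted, even when feasible points exist.

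**Theorem 3.11.** *Let $D=\Delta$, $K=[0,1]$, $Y_1=Y_2=\mathbb R$ and $C_1=C_2=[0,\infty)$. There are $S,T,F_1,F_2$ satisfying conditions 1)–3) of Theorem 3.10 for all four systems, such that $T$ is constant, $F_1$ and $F_2$ are single-valued and linear, $E$ is a single point, and none of Systems (A)–(D) has a solution.*

*Proof.* With $G$ from Theorem 3.4, put

$$S(x,y)=y\,G(x),\qquad T(x,y)=[0,1],\qquad F_1\equiv\{0\},\qquad F_2(x,y,y')=\{-y'\}.$$

Since $\Delta$ is convex and contains $0$, the values of $S$ are nonempty compact convex subsets of $\Delta$. The mapping $S$ is l.s.c., because $G$ is l.s.c. and scalar multiplication is continuous. Condition 3) is clear.

If $x\in yG(x)$, then comparing the coordinates $\gamma(x)$ and using (10), we get $y=0$, and hence $x=0$. Thus $E=\{(0,0)\}$. On the other hand, each of (U2) and (L2) says that $\bar y\ge y$ for all $y\in[0,1]$, that is, $\bar y=1$. So no feasible point is a solution. ∎

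*Remark.* Theorem 3.8 concerns first countable sets only, so it does not apply to the cube $[0,1]^{\aleph_1}$. This cube fails to have the lower fixed point property under the continuum hypothesis, by Corollary 3.5. We do not know whether that failure can be proved in ZFC.

## References

1. L.-J. Lin and N. X. Tan, On systems of quasivariational inclusion problems of type I and related problems, *Vietnam J. Math.* **34** (2006) 423–440.
2. C. J. Himmelberg, Fixed points of compact multifunctions, *J. Math. Anal. Appl.* **38** (1972) 205–207.
3. N. C. Yannelis and N. D. Prabhakar, Existence of maximal elements and equilibria in linear topological spaces, *J. Math. Economics* **12** (1983) 233–245.
4. P. Cubiotti, Existence of Nash equilibria for generalized games without upper semicontinuity, *Internat. J. Game Theory* **26** (1997) 267–273.
5. M. Castellani, M. Giuli, and M. Pappalardo, A Ky Fan minimax inequality for quasiequilibria on finite-dimensional spaces, *J. Optim. Theory Appl.* **179** (2018) 53–64.
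6. M. Castellani and M. Giuli, An existence result for quasiequilibrium problems in separable Banach spaces, *J. Math. Anal. Appl.* **425** (2015) 85–95.
7. X. Wu, A new fixed point theorem and its applications, *Proc. Amer. Math. Soc.* **125** (1997) 1779–1783.
8. E. Michael, Continuous selections I, *Ann. of Math.* **63** (1956) 361–382.
9. H. H. Corson and J. Lindenstrauss, Continuous selections with nonmetrizable range, *Trans. Amer. Math. Soc.* **121** (1966) 492–504.
10. P. Saveliev, Fixed points and selections of multifunctions on spaces with convexity, arXiv:math/9906128, 1999.
11. S. Park, The Knaster–Kuratowski–Mazurkiewicz theorem and almost fixed points, *Topol. Methods Nonlinear Anal.* **16** (2000) 195–200.
12. R. Engelking, *General Topology*, Heldermann, Berlin, 1989.
13. J.-F. Mertens and S. Zamir, Formulation of Bayesian analysis for games with incomplete information, *Internat. J. Game Theory* **14** (1985) 1–29.
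14. K. Kunen, *Set Theory: An Introduction to Independence Proofs*, North-Holland, Amsterdam, 1980.
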